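# A SHORT PROOF OF THE GREEDY BOUND FOR DECISION TREES

Claude

*Autonomous unpublished manuscript*

### ABSTRACT

One of $k$ known models is hidden, and we must identify it with noiseless hit-or-miss probes of equal cost. Arkin, Meijer, Mitchell, Rappaport and Skiena proved that the greedy rule, which always splits the remaining candidates as evenly as possible, builds a decision tree of height at most $\lceil \lg k\rceil$ times the minimum. We prove this theorem, for all geometric and abstract instances and all ways of breaking ties, with one telescoping sum. The proof omits the averaging step of the earlier short proof and the estimate of $(1-1/h)^t$ that follows it, although it does not recover that proof's better constant. It also applies when the permitted probes change periodically with the depth, provided the optimal height is rounded up to a multiple of the period.

## 1. Introduction

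Suppose that an image shows one model from a known library $S$ of $k\ge 1$ models. A *probe* is a test to which each model gives a fixed answer, "hit" or "miss". In the geometric problem a probe is a point, and it hits the models that contain it. In the abstract problem the probes are a given family of subsets of $S$. We assume that any two models differ on some probe, since identification is otherwise impossible.

A *decision tree* is a rooted binary tree in which each internal node carries a probe and has one child for each answer. The *candidates* at a node are the models that agree with all the answers leading to it. Each leaf must have at most one candidate. The *height* is the largest number of probes on a path from the root to a leaf.

A *greedy tree* is grown from the root. A node with at most one candidate is a leaf. Any other node uses a probe that minimizes the size of the larger of the two parts into which its candidates are split. Ties are broken arbitrarily. We write $\lg$ for $\log_2$.

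**Main results.**

- We give a self-contained proof of the approximation theorem of Arkin et al. [1, Theorem 6]: if some decision tree has height $h$, then every greedy tree has height at most $h\lceil\lg k\rceil$.
- The same proof gives the same bound when both trees must draw their probes from a periodic schedule whose period divides $h$.

The geometric constructions and hardness results of Ref. 1 are separate from this theorem, and we neither use nor reprove them.

**Motivation.** Finding a tree of minimum height is NP-hard, even for unit squares in the plane, and there are geometric instances on which the greedy rule loses a factor of $\Omega(\lg k)$ [1]. The theorem thus gives the correct order of growth for the most natural heuristic. Our aim is to derive it directly from the definition of that heuristic.

**Relation with previous work.** The proof in Ref. 1 cuts the greedy tree into bands in which the number of candidates halves. It shows that the number of models removed is monotone along a path, applies the pigeonhole principle within a band, and then bounds from below the optimal height of a subinstance.

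The simplest earlier proof that we know is that of Bshouty and Makhoul [2, Lemma 5 and Theorem 3], for a bound that they attribute to Moshkov [6]. With their density parameter eliminated, it has three steps for $k\ge2$.

1. Fix a candidate set $B$, and answer the probes of an optimal tree as the majority of $B$ does. At most $h$ answers exclude at least $|B|-1$ members of $B$.
2. By averaging, some probe has at least $(|B|-1)/h$ members of $B$ on its smaller side. Each greedy level therefore multiplies $|B|-1$ by at most $1-1/h$.
3. The estimate $(1-1/h)^t\le e^{-t/h}$ bounds the height by $\lfloor h\ln(k-1)\rfloor+1$, which is at most $h\lceil\lg k\rceil$.

That proof is already short, and it has a better leading constant than the theorem of Ref. 1. We keep only its first step, with one change: the majority is taken in a different set at each probe, namely the set held by the greedy tree in the corresponding round. The losses then telescope, and halving follows at once. There is no need to find a good probe, to bound the progress of a single level, or to estimate a power.

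The ingredients have precedents. Majority answers are classical in query learning; see Moshkov [5] and Hegedüs [4]. Halving in phases appears in Ref. 1, and also in Szyfelbein's recent algorithm for probes with costs [7], which uses a different greedy rule. Charging each optimal choice to its own greedy choice is the idea behind the factor $1/2$ of Fisher, Nemhauser and Wolsey [3] for submodular maximization.

Closest to our argument is Tang's worst-case adaptive version of that charging [8, Theorem 1 and Proposition 1], from which inequality (1) below can also be deduced. It goes through marginal utilities, a verification of worst-case submodularity, and an exchange partition. Our contribution is the direct proof, in which the choice of majorities makes each charge an instance of the greedy rule itself.

## 2. Greedy Trees Versus Optimal Trees

The idea is to let the greedy tree supply the answers to the probes of an optimal tree.

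**Theorem 1** *If a set $S$ of $k\ge1$ models has a decision tree $T$ of height $h$, then every greedy tree for $S$ has height at most $h\lceil\lg k\rceil$.*

**Proof.** Let $S_0\supseteq S_1\supseteq\cdots\supseteq S_h$ be the candidate sets along any downward path of $h$ edges in the greedy tree. Walk from the root of $T$ to a leaf, giving the $i$th probe an answer that is most common in $S_{i-1}$.

At least $|S_i|$ members of $S_{i-1}$ give this answer, since otherwise the probe would split $S_{i-1}$ more evenly than the greedy probe did. So at most $|S_{i-1}|-|S_i|$ members of $S_{i-1}$, and hence of $S_h$, disagree with the $i$th answer. There are at most $h$ answers, and at most one model agrees with them all. Therefore

$$
|S_h|-1\;\le\;\sum_{i=1}^{h}\bigl(|S_{i-1}|-|S_i|\bigr)\;=\;|S_0|-|S_h|. \tag{1}
$$

That is, $|S_h|\le\lceil |S_0|/2\rceil$: every $h$ levels halve the number of candidates, rounding up. Since $k\le 2^{\lceil\lg k\rceil}$, a node at depth $h\lceil\lg k\rceil$ has at most one candidate, and so is a leaf. $\square$

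**Remarks.**

1. The answers given to $T$ need not be those of any model. We use only that they lead to a leaf, and that a leaf has at most one candidate.
2. The proof holds word for word for probes with more than two answers, if each internal node has one child per answer and the greedy rule minimizes the size of the largest part.

## 3. Periodically Restricted Probes

The proof above compares each probe of $T$ with just one greedy choice. The probe therefore has to be available only in that round.

Let $\mathcal T_0,\ldots,\mathcal T_{r-1}$ be nonempty families of probes. Call a tree *scheduled* if every internal node at depth $t$ uses a probe from $\mathcal T_{t\bmod r}$. A *scheduled greedy tree* applies the greedy rule within the permitted family at each node, even if no permitted probe separates the candidates there.

**Theorem 2** *Let $h$ be a positive multiple of $r$. If a set $S$ of $k\ge1$ models has a scheduled decision tree $T$ of height at most $h$, then every scheduled greedy tree for $S$ has height at most $h\lceil\lg k\rceil$.*

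**Proof.** The proof of Theorem 1 needs (1) only for paths that start at a depth divisible by $h$, and hence by $r$. On such a path, the family permitted at $S_{i-1}$ is $\mathcal T_{(i-1)\bmod r}$. This family contains the $i$th probe of the walk in $T$, so the comparison with the greedy probe remains valid. The rest of the proof is unchanged. $\square$

**Remark.** The averaging argument has no direct counterpart here. Take $S=\{a,b,c\}$, $\mathcal T_0=\{\{a\},\{b\}\}$ and $\mathcal T_1=\{\{a\}\}$. Probing $\{b\}$ and then $\{a\}$ gives a scheduled tree of height $2$. The greedy rule may instead begin with $\{a\}$. After a miss it holds $\{b,c\}$, which the only permitted probe does not split. Thus the contraction by $1-1/h$ at each level fails, while (1) holds with equality: $|S_0|=3$ and $|S_2|=2$.

## 4. Conclusions

The $\lceil\lg k\rceil$ guarantee follows from a single count: when $h$ is the optimal height, $h$ greedy probes discard at least as many candidates as they leave, less one. Pairing the optimal and greedy probes round by round proves this directly.

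We end with a question:

- Is there an equally direct count that gives the sharper factor $\ln k$ of Refs. 2 and 6? By the example in Section 3, any improvement of (1) must use the availability of a probe in more than one round.
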